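# A Short Proof of Normality of the Generalized Euler-Lagrange Condition for Convex State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bettiol, Khalil and Vinter proved that the generalized Euler-Lagrange condition holds in normal form for Bolza problems with Lipschitz costs, a bounded Lipschitz differential inclusion, a free right end-point and a closed convex state constraint. They assume a convexified inward pointing condition, together with either a smoothness condition or a tangent cone condition at the initial state. Their proof rests on the construction of neighboring feasible trajectories with linear $W^{1,1}$-estimates. We prove the full theorem without any such construction. The main step is an estimate on multipliers, obtained by integrating the Weierstrass condition and applying Gronwall's inequality. The argument treats both conditions at the initial state at once, and weakens each of them.

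*Keywords:* Optimal control, normality, differential inclusions, state constraints, exact penalization

## 1. Introduction

The subject of this paper is the following Bolza problem with a pathwise state constraint:

$$(P)\begin{cases}\text{Minimize } J(x) := g(x(S), x(T)) + \int_S^T L(t, x(t), \dot{x}(t))\, dt \\ \quad \text{over } x \in W^{1,1}([S,T];\mathbb{R}^n) \text{ such that} \\ \dot{x}(t) \in F(x(t)) \text{ a.e. } t \in [S,T], \\ x(t) \in A \text{ for all } t \in [S,T], \\ x(S) \in E_0 . \end{cases}$$

Here $S<T$, the functions $g$ and $L$ are real valued, $F:\mathbb{R}^n\rightsquigarrow\mathbb{R}^n$ is a multifunction, and $A,E_0\subset\mathbb{R}^n$ are closed. Solutions of the differential inclusion are called *$F$-trajectories*, and those which also meet the last two constraints are *feasible*. A feasible $F$-trajectory $\bar x$ with finite cost is a *$W^{1,1}$ $\delta$-local minimizer* if no feasible $F$-trajectory $x$ with $\|x-\bar x\|_{W^{1,1}}\le\delta$ has a smaller cost.

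Necessary conditions for $(P)$ are *normal* when the cost multiplier can be taken equal to one. Rampazzo and Vinter [12] obtained normality from distance estimates: if a trajectory which violates the state constraint by $\varepsilon$ is always within $K\varepsilon$ of a feasible one, then the constraint can be replaced by a penalty term. Since $L$ depends on $\dot x$, the distance has to be measured in $W^{1,1}$, and linear estimates in this norm can fail when $A$ has corners [2]. For convex $A$, Bettiol and Facchi [3] recovered them when the initial state is away from the corners or is free. Bettiol, Khalil and Vinter [5] then allowed a constrained initial state to lie in a corner. Normality results under other constraint qualifications can be found in [4], [8], [9] and [11].

Our purpose is to simplify the proof of the main theorem of [5]. The only earlier proof we know of constructs feasible trajectories by a recursion over short time intervals. The recursion starts either from the estimates of [2] for smooth constraints or from an inward shift and Filippov's theorem. It is continued by means of [3, Lemma 1], and the outcome is then localized around the minimizer.

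None of these ingredients is used here. We examine instead an infeasible trajectory at which the constraint violation is stationary up to an error $\varepsilon$. The standard necessary conditions attach to it a probability measure $\mu$, carried by the times of largest violation. When the Weierstrass condition is integrated in time, the term containing the velocity of the trajectory has a favorable sign, because $A$ is convex. Gronwall's inequality then gives

$$\int (s-S)\,d\mu(s)=O(\varepsilon).$$

Thus any obstruction to exact penalization concentrates at the initial time, where the hypothesis on the initial state excludes it.

Apart from basic nonsmooth calculus, we quote two results. One is Ekeland's principle [7]. The other is the Euler-Lagrange condition of Vinter and Zheng [13], [14], which allows a zero cost multiplier and on which [5] relies as well.

Several of the ideas are borrowed. Our use of Ekeland's principle is an instance of Ioffe's optimality alternative [10, Proposition 2.3]. Proposition 3.1 is the state augmentation of [5, Section 4, Steps 3–5]. Both arguments are given in full below. Testing the Weierstrass condition with an inward vector is classical in the study of degeneracy, where the velocity term is controlled through the regularity in time of the Hamiltonian (cf. [1]). What this paper adds is the estimate of Proposition 3.2 and its use in place of distance estimates.

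**Notation.** $\mathbb{B}$ is the closed unit ball. The distance function, limiting normal cone and Clarke tangent cone of a locally closed set $Y$ are written $d_Y$, $N_Y$ and $T^C_Y$. The cone $T_Y^C(y)$ is the polar of $N_Y(y)$, and $N_Y(.)$ has closed graph when $Y$ is closed. The limiting subdifferential is denoted by $\partial$, and $\partial L$ refers to the variables $(x,v)$. See [6] and [13] for these notions. We use two norms on arcs,

$$\|x\|_{W^{1,1}}:=\|x\|_{L^\infty}+\|\dot x\|_{L^1},\qquad \|x\|:=|x(S)|+\|\dot x\|_{L^1},$$

which satisfy $\|x\|_{L^\infty}\le\|x\|\le\|x\|_{W^{1,1}}\le 2\|x\|$.

Two elementary facts will be needed. First, for a closed convex set $A$, the function $d_A$ is convex, it has a gradient of length one outside $A$, and $\partial d_A(y)=N_A(y)\cap\mathbb{B}$ for $y\in A$. Since $\partial d_A$ has closed graph,

$$y_i\notin A,\quad y_i\to y\in A,\quad \nabla d_A(y_i)\to\xi\quad\Longrightarrow\quad \xi\in N_A(y),\ |\xi|=1. \tag{1}$$

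Second, if a multifunction $G$ with closed values is Lipschitz with constant $k$ near $y$, then

$$(\eta,q)\in N_{\operatorname{Gr}G}(y,v)\quad\Longrightarrow\quad|\eta|\le k|q|. \tag{2}$$

For Fréchet normals, (2) follows by testing with points $(y+h\eta,v_h)$ of the graph such that $|v_h-v|\le kh|\eta|$, as $h\downarrow0$. The inequality then passes to limits.

## 2. Main result

As in [5], $A_0$ denotes the set of points $y\in A$ near which $A$ coincides with $\{\varphi\le0\}$, for some function $\varphi$ having a locally Lipschitz gradient and $\nabla\varphi(y)\neq0$. Throughout, $E:=E_0\cap A$.

**Theorem 2.1.** *Let $\bar x$ be a $W^{1,1}$ $\delta$-local minimizer for $(P)$, and put $x_0:=\bar x(S)$. Suppose that there are positive constants $c$, $k_F$, $k_L$ for which the following hold.*

$(H1)$ *$A$ is closed and convex.*

$(H2)$ *The values of $F$ are closed and non-empty. For all $t\in[S,T]$ and $x,y\in\bar x(t)+\delta\mathbb{B}$,*
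$$F(x)\subset c\mathbb{B},\qquad F(x)\subset F(y)+k_F|x-y|\mathbb{B}.$$

$(H3)$ *$\operatorname{co}F(x)\cap\operatorname{int}T^C_A(x)\ne\emptyset$ for all $t\in[S,T]$ and $x\in A\cap(\bar x(t)+\delta\mathbb{B})$.*

$(H4)$ *$g$ is Lipschitz on $(\bar x(S)+\delta\mathbb{B})\times(\bar x(T)+\delta\mathbb{B})$. The function $L$ is measurable in $t$, and each $L(t,.,.)$ is Lipschitz with constant $k_L$ on $(\bar x(t)+\delta\mathbb{B})\times\mathbb{R}^n$.*

$(H5)$ *Either* (a) *$x_0\in A_0$, or* (b) *$\operatorname{int}T^C_E(x_0)\neq\emptyset$.*

*Then one can find $p\in W^{1,1}([S,T];\mathbb{R}^n)$ and $\nu:[S,T]\to\mathbb{R}^n$, of bounded variation and right continuous on $(S,T)$, such that, with $q(t):=p(t)+\int_{[S,t]}d\nu$ for $t\in(S,T]$:*

(i) *$\int_{[S,T]}\xi(t)\cdot d\nu(t)\le0$ for every continuous $\xi(.)$ with $\xi(t)\in T^C_A(\bar x(t))$ for all $t$;*

(ii) *$\dot p(t)\in\operatorname{co}\{\eta : (\eta,q(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))+N_{\operatorname{Gr}F}(\bar x(t),\dot{\bar x}(t))\}$ a.e.;*

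(iii) *$(p(S),-q(T))\in\partial g(\bar x(S),\bar x(T))+N_E(\bar x(S))\times\{0\}$;*

(iv) *$q(t)\cdot\dot{\bar x}(t)-L(t,\bar x(t),\dot{\bar x}(t))=\max_{v\in F(\bar x(t))}\{q(t)\cdot v-L(t,\bar x(t),v)\}$ a.e.*

*The same conclusions hold if $(H5)$ is replaced by the weaker hypothesis*

$(H5)'$ *Either* (a) *$N_A(x_0)$ is contained in a half-line, or* (b) *$N_A(x_0)\cap(-N_E(x_0))=\{0\}$.*

The proof is given in Section 4.

**Remark 2.2.** Under $(H5)$ this is [5, Theorem 2.1], and case $(H5)$(a) goes back to [3]. The velocity sets need not be convex, and $L$ need not be convex in the velocity or continuous in time. Section 6 shows that $(H5)'$ is strictly weaker than $(H5)$.

## 3. Multiplier estimates

In this section we assume only $(H1)$–$(H3)$. Define

$$\mathcal W:=\{x : x \text{ is an $F$-trajectory},\ x(S)\in E,\ \|x-\bar x\|\le\delta/2\},\qquad \rho(x):=\max_{t\in[S,T]}d_A(x(t)).$$

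By $(H2)$, the arcs in $\mathcal W$ are Lipschitz with constant $c$. Also by $(H2)$, $\mathcal W$ is closed in $W^{1,1}$, as one sees by passing to a subsequence whose derivatives converge a.e. Hence $\mathcal W$ is a complete metric space. The function $\rho$ is continuous on it, and $x\in\mathcal W$ is feasible exactly when $\rho(x)=0$.

The first proposition records the standard necessary conditions for a cost containing $\rho$.

**Proposition 3.1.** *Let $g_0$ and $L_0$ satisfy $(H4)$, and let $K>0$. Suppose that $x\in\mathcal W$, with $\|x-\bar x\|<\delta/2$, gives a finite local minimum over $\mathcal W$ of*

$$x'\mapsto g_0(x'(S),x'(T))+\int_S^TL_0(t,x'(t),\dot x'(t))\,dt+K\rho(x').$$

*Then there are an arc $p\in W^{1,1}$, a non-negative Borel measure $\mu$ on $[S,T]$ of total mass $K$, and a Borel function $\gamma$ such that*

$$\gamma(s)\in\partial d_A(x(s))\quad\text{and}\quad d_A(x(s))=\rho(x)\qquad\mu\text{-a.e.}, \tag{3}$$

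*and such that* (ii)–(iv) *hold with $(x,g_0,L_0)$ in place of $(\bar x,g,L)$ and with $q(t):=p(t)+\int_{[S,t]}\gamma\,d\mu$.*

The second proposition is the core of the proof.

**Proposition 3.2.** *There are constants $\beta\in(0,\delta/2)$ and $C>0$ with the following property. Let $\varepsilon>0$ and $x\in\mathcal W$ satisfy $\|x-\bar x\|\le\beta$, $\rho(x)>0$ and*

$$\rho(x)\le\rho(x')+\varepsilon\|x'-x\|\quad\text{for all }x'\in\mathcal W. \tag{4}$$

*Then there exist $\tau\in(S,T]$ and $\zeta\in\mathbb{B}$ such that*

(a) *$x(\tau)\notin A$ and $\tau-S\le C\varepsilon$;*

(b) *$\zeta\cdot\dot x(t)\le-\beta+C\varepsilon$ for a.e. $t\in(S,\tau)$;*

(c) *$\zeta\cdot(a-x(S))\le C\varepsilon$ for all $a\in A$;*

(d) *$-\zeta\in N_E(x(S))+C\varepsilon\mathbb{B}$.*

Both propositions are proved in Section 5.

## 4. Proof of Theorem 2.1

**Step 1.** We check that $(H5)$ implies $(H5)'$.

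Let $x_0\in A_0$, with associated function $\varphi$. If $\nabla\varphi(x_0)\cdot w<0$, then $x_0+hw\in A$ for small $h>0$, so $\zeta\cdot w\le0$ for all $\zeta\in N_A(x_0)$. It follows that $N_A(x_0)\subset\mathbb{R}_+\nabla\varphi(x_0)$.

Now assume $(H5)$(b), and take $\zeta\in N_A(x_0)\cap(-N_E(x_0))$. Since $\zeta\cdot(y-x_0)\le0$ for all $y\in A$, and $E\subset A$, we also have $\zeta\in N_E(x_0)$. Thus $\pm\zeta\in N_E(x_0)$, and $\zeta$ is orthogonal to $T^C_E(x_0)$. This cone has interior points, so $\zeta=0$.

From now on we assume $(H5)'$.

**Step 2.** We claim that, for some $K>0$,

$$\bar x\text{ is a local minimizer of }J+K\rho\text{ over }\mathcal W. \tag{5}$$

Suppose not. Then there are arcs $\hat x_i\to\bar x$ in $\mathcal W$ with $J(\hat x_i)+i\rho(\hat x_i)<J(\bar x)$. By $(H4)$, $J$ has a Lipschitz constant $K_J>0$ on $(\mathcal W,\|.\|)$. Put $\varepsilon_i:=K_J/i$.

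Ekeland's principle states that, if $f$ is lower semicontinuous, real valued and bounded below on a complete metric space, then for every point $\hat x$ and every $\varepsilon>0$ there is a point $x$ which minimizes $f+\varepsilon\operatorname{dist}(.,x)$ and satisfies $f(x)+\varepsilon\operatorname{dist}(x,\hat x)\le f(\hat x)$. Apply it to $\rho$ on $\mathcal W$, with $\hat x_i$ and $\varepsilon_i$. We obtain $x_i\in\mathcal W$ satisfying (4) with $\varepsilon=\varepsilon_i$, and

$$K_J\|x_i-\hat x_i\|\le i\rho(\hat x_i)<J(\bar x)-J(\hat x_i).$$

The right side tends to zero, so $x_i\to\bar x$. The same inequality gives $J(x_i)<J(\bar x)$. As $\|x_i-\bar x\|_{W^{1,1}}\le\delta$, the arc $x_i$ cannot be feasible. Hence $\rho(x_i)>0$.

**Step 3.** For large $i$, Proposition 3.2 applies to $x_i$ and provides $\tau_i$ and $\zeta_i$. Set

$$\xi_i:=\nabla d_A(x_i(\tau_i)),\qquad u_i:=\frac{x_i(\tau_i)-x_i(S)}{\tau_i-S}\in c\mathbb{B}.$$

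Averaging (b) over $(S,\tau_i)$ gives $\zeta_i\cdot u_i\le-\beta+C\varepsilon_i$. On the other hand $\xi_i\cdot u_i\ge0$, because $d_A$ is convex and vanishes at $x_i(S)$.

Along a subsequence, $(\zeta_i,\xi_i,u_i)\to(\zeta,\xi,u)$. We have $x_i(S)\to x_0$ and, by (a), $x_i(\tau_i)\to x_0$. Passing to the limit with the help of (c), (d) and (1), we find

$$\zeta\in N_A(x_0)\cap(-N_E(x_0)),\qquad \xi\in N_A(x_0),\quad|\xi|=1,\qquad \zeta\cdot u<0\le\xi\cdot u .$$

In particular $\zeta\ne0$, so $(H5)'$(b) fails. Moreover, $\zeta$ and $\xi$ are non-zero elements of $N_A(x_0)$ which are not positive multiples of each other, so $(H5)'$(a) fails too. This contradiction proves (5).

**Step 4.** By (5), Proposition 3.1 applies with $(x,g_0,L_0)=(\bar x,g,L)$. Define $\nu(S):=0$ and $\nu(t):=\int_{[S,t]}\gamma\,d\mu$ for $t>S$. Then $\nu$ has bounded variation, it is right continuous on $(S,T)$, and (ii)–(iv) hold. By (3), $\gamma(t)\in N_A(\bar x(t))$ for $\mu$-a.e. $t$, which gives (i). $\square$

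## 5. Proofs of Propositions 3.1 and 3.2

We use the following special case of [13, Theorem 10.3.1] (see also [14]). It involves no constraint qualification.

**Theorem 5.1.** *Let $X$ be a $W^{1,1}$ local minimizer of $\tilde g(Y(S),Y(T))$ over the arcs $Y$ satisfying*

$$\dot Y(t)\in G(t,Y(t))\ \text{a.e.},\qquad h(Y(t))\le0\ \text{for all }t,\qquad Y(S)\in D.$$

*Assume that $D$ is closed, $\tilde g$ is Lipschitz near $(X(S),X(T))$, and $h$ is convex and Lipschitz. Assume also that $G$ is $\mathcal L\times\mathcal B$ measurable, with closed non-empty (possibly unbounded) values, and that $G(t,.)$ is Lipschitz uniformly in $t$.*

*Then there are $\lambda\ge0$, $P\in W^{1,1}$, a finite non-negative Borel measure $\mu$ and a Borel function $\Gamma$ such that $(\lambda,P,\mu)\neq(0,0,0)$ and, with $Q(t):=P(t)+\int_{[S,t]}\Gamma\,d\mu$,*

$$\Gamma(t)\in\partial h(X(t))\quad\text{and}\quad h(X(t))=0\qquad\mu\text{-a.e.}, \tag{6}$$

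$$\dot P(t)\in\operatorname{co}\{\eta:(\eta,Q(t))\in N_{\operatorname{Gr}G(t,.)}(X(t),\dot X(t))\}\quad\text{a.e.}, \tag{7}$$

$$(P(S),-Q(T))\in\lambda\partial\tilde g(X(S),X(T))+N_D(X(S))\times\{0\}, \tag{8}$$

$$Q(t)\cdot\dot X(t)=\max_{V\in G(t,X(t))}Q(t)\cdot V\quad\text{a.e.} \tag{9}$$

**Proof of Proposition 3.1.** For the state $Y=(x',y,z)\in\mathbb{R}^n\times\mathbb{R}\times\mathbb{R}$, take

$$G(t,Y):=\{(v,0,r): v\in F(x'),\ r\ge L_0(t,x',v)\},\qquad h(Y):=d_A(x')-y,$$

$$\tilde g(Y(S),Y(T)):=g_0(x'(S),x'(T))+Ky(T)+z(T),\qquad D:=E\times\mathbb{R}\times\{0\}.$$

In the definition of $G$, a point $x'$ outside $x(t)+\frac\delta2\mathbb{B}$ is to be replaced by its projection on that ball. This changes nothing near $x$, and the hypotheses of Theorem 5.1 on the data then follow from $(H1)$, $(H2)$ and $(H4)$.

Consider the arc

$$X(t):=\Big(x(t),\ \rho(x),\ \int_S^tL_0(s,x(s),\dot x(s))\,ds\Big).$$

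For any admissible arc $(x',y,z)$ near $X$, we have $x'\in\mathcal W$, the component $y$ is a constant not less than $\rho(x')$, and $z(T)\ge\int_S^TL_0(t,x',\dot x')\,dt$. So $X$ is a local minimizer, and Theorem 5.1 provides $\lambda$, $P=(p,p_y,p_z)$, $\mu$ and $\Gamma$. By (6), $\Gamma=(\gamma,-1,0)$ $\mu$-a.e., and (3) holds.

Let $\Psi$ be the indicator function of $\operatorname{Gr}F$. Locally, and up to the order of the coordinates,

$$\operatorname{Gr}G(t,.)=\operatorname{epi}\big(L_0(t,.,.)+\Psi\big)\times\mathbb{R}^2\times\{0\},$$

where $\mathbb{R}^2$ corresponds to $(y,z)$. Hence $p_y$ and $p_z$ are constant, by (7). Condition (8) now gives

$$p_y=0,\qquad p_z=-\lambda,\qquad \mu([S,T])=\lambda K.$$

If $\lambda=0$, then $\mu=0$ and $P(T)=0$. By (7) and (2), $|\dot P|\le k|P|$ for some constant $k$, so $P\equiv0$, which is excluded. We may therefore scale the multipliers so that $\lambda=1$.

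Then (8) and (9) give (iii) and (iv). Finally, if $(\eta,q,-1)$ is normal to the epigraph above, the sum rule yields

$$(\eta,q)\in\partial(L_0+\Psi)\subset\partial L_0+N_{\operatorname{Gr}F}.$$

So (7) gives (ii). $\square$

**Proof of Proposition 3.2.**

**Step 1.** We first put $(H3)$ in a uniform form. There is $\beta\in(0,\delta/2)$ such that, for all $t\in[S,T]$ and $z\in\bar x(t)+\beta\mathbb{B}$, some $v\in\operatorname{co}F(z)$ satisfies

$$\nabla d_A(y)\cdot v\le-\beta\quad\text{for all }y\in(z+\beta\mathbb{B})\setminus A. \tag{10}$$

Otherwise this fails for $\beta=1/j$ at some $(t_j,z_j)$, for every large $j$. We may assume that $t_j\to t$, so that $z_j\to z:=\bar x(t)$. Take $v\in\operatorname{co}F(z)\cap\operatorname{int}T^C_A(z)$ and, by $(H2)$, vectors $v_j\in\operatorname{co}F(z_j)$ converging to $v$. Since (10) fails for $v_j$, there are points $y_j\notin A$ with $y_j\to z$ and $\nabla d_A(y_j)\cdot v_j>-1/j$. By (1), some unit vector $\xi\in N_A(z)$ then satisfies $\xi\cdot v\ge0$. This is impossible for $v\in\operatorname{int}T^C_A(z)$.

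**Step 2.** Let $x$ and $\varepsilon$ be as in the statement. By (4), Proposition 3.1 applies with

$$K=1,\qquad g_0(a,b)=\varepsilon|a-x(S)|,\qquad L_0(t,y,v)=\varepsilon|v-\dot x(t)|.$$

It provides $p$, $q$, $\gamma$ and a probability measure $\mu$. From (ii)–(iv) and (2) we read off

$$|\dot p|\le k_F(|q|+\varepsilon)\ \text{ a.e.},\qquad q(T)=0,\qquad p(S)\in N_E(x(S))+\varepsilon\mathbb{B}, \tag{11}$$

$$q(t)\cdot(v-\dot x(t))\le2c\varepsilon\quad\text{for all }v\in\operatorname{co}F(x(t)),\ \text{a.e. }t. \tag{12}$$

Inequality (12) is obtained first on $F(x(t))$, and extends to the convex hull because it is affine in $v$.

Since $\rho(x)>0$, (3) shows that, for $\mu$-a.e. $s$, we have $x(s)\notin A$ and $\gamma(s)=\nabla d_A(x(s))$, a unit vector. For these $s$, the convexity of $d_A$ gives

$$\gamma(s)\cdot(x(s)-y)\ge\rho(x)-d_A(y)\ge0\quad\text{for all }y\in A\cup x([S,T]). \tag{13}$$

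For each $t$, let $v_t\in\operatorname{co}F(x(t))$ be given by Step 1 with $z=x(t)$. No measurability of $t\mapsto v_t$ will be needed. For $\mu$-a.e. $s$, the product $\gamma(s)\cdot v_t$ is at most $-\beta$ if $c|s-t|\le\beta$, and at most $c$ in any case. Therefore

$$\gamma(s)\cdot v_t\le-\beta+c_1|s-t|,\qquad\text{where } c_1:=c(c+\beta)/\beta. \tag{14}$$

**Step 3.** We come to the main estimate. For $t\in[S,T]$ define

$$m(t):=\mu((t,T]),\qquad \omega(t):=\int_{(t,T]}\gamma\,d\mu,\qquad U(t):=\varepsilon+\int_t^T(m+|\dot p|)\,d\sigma .$$

By Fubini's theorem and (13),

$$\int_t^Tm\,d\sigma=\int_{(t,T]}(s-t)\,d\mu(s), \tag{15}$$

$$\int_t^T\omega\cdot\dot x\,d\sigma=\int_{(t,T]}\gamma(s)\cdot(x(s)-x(t))\,d\mu(s)\ \ge\ 0. \tag{16}$$

Since $q(T)=0$, we have $q(t)+\omega(t)=-\int_t^T\dot p\,d\sigma$, and hence $|q+\omega|+\varepsilon\le U$. As $|\omega|\le m$, relations (11) and (12) yield, for a.e. $t$,

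$$|\dot p(t)|\le k_F\big(m(t)+U(t)\big),\qquad \omega(t)\cdot(\dot x(t)-v_t)\le2c\,U(t). \tag{17}$$

By (14) and (15), $\omega(t)\cdot v_t\le-\beta m(t)+c_1U(t)$. Adding this to the second inequality in (17) eliminates $v_t$:

$$\beta m(t)+\omega(t)\cdot\dot x(t)\le c_2U(t)\quad\text{a.e.},\qquad\text{where } c_2:=2c+c_1. \tag{18}$$

Integrate (18) over $[t,T]$ and drop the non-negative term (16). This leaves

$$\beta\int_t^Tm\,d\sigma\le c_2\int_t^TU\,d\sigma .$$

Together with the first inequality in (17), it gives

$$U(t)\le\varepsilon+c_3\int_t^TU\,d\sigma,\qquad\text{where } c_3:=k_F+(1+k_F)c_2/\beta.$$

By Gronwall's inequality,

$$U(t)\le C_0\varepsilon\quad\text{on }[S,T],\qquad\text{where } C_0:=e^{c_3(T-S)}. \tag{19}$$

**Step 4.** Take $\tau:=\min\operatorname{supp}\mu$, $\zeta:=\int_{[S,T]}\gamma\,d\mu\in\mathbb{B}$ and $C:=(1+c_2)C_0$. The constant $C$ does not depend on $x$ or $\varepsilon$.

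By (3) and continuity, $d_A(x(\tau))=\rho(x)>0$. Since $x(S)\in A$, it follows that $\tau>S$. On $[S,\tau)$ we have $m\equiv1$ and $\omega\equiv\zeta$. Thus $\tau-S\le U(S)$, and (a) and (b) follow from (18) and (19).

For $a\in A$, (13) and (15) give

$$\zeta\cdot(a-x(S))\le\int_{[S,T]}\gamma(s)\cdot(x(s)-x(S))\,d\mu(s)\le c\int_{[S,T]}(s-S)\,d\mu(s)\le c\,U(S),$$

which proves (c). Finally, $q(T)=0$ means that $\zeta=-p(T)$, so $|\zeta+p(S)|\le U(S)$. With (11) and (19), this proves (d). $\square$

## 6. An example

We borrow the constraint set, the velocity set and the zigzag arc of [5, Section 6], but use a different cost and a lower dimensional initial set. On $[0,1]$, let

$$A=\{x\in\mathbb{R}^2:|x_2|\le x_1\},\qquad F\equiv\{(1,2),(1,-2)\},\qquad E_0=\mathbb{R}\times\{0\},$$

and let $J(x)=2x_1(0)-x_2(1)$.

Every feasible arc has $x_1(0)\ge0$ and $x_2(1)\le x_1(0)+1$, so $J\ge-1$. Let $z(0)=0$ and $z(3^{-k})=(-1)^k3^{-k}$ for $k\ge0$, with $z$ affine between consecutive points $3^{-k}$. The arc $\bar x(t)=(t,z(t))$ is feasible and has cost $-1$, so it is a minimizer. Hypotheses $(H1)$–$(H4)$ hold, with $(1,0)\in\operatorname{co}F$ as an inward vector.

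The initial state $x_0=0$ is the corner of $A$, and $T^C_E(0)=\mathbb{R}_+\times\{0\}$ has empty interior. Both alternatives in $(H5)$ therefore fail. However, the cones

$$N_A(0)=\{\zeta:\zeta_1\le-|\zeta_2|\}\qquad\text{and}\qquad -N_E(0)=\{\zeta:\zeta_1\ge0\}$$

meet only at the origin. So $(H5)'$(b) holds and Theorem 2.1 applies. Indeed, (i)–(iv) are satisfied by $p\equiv(1,0)$, with $d\nu$ equal to $(-1,1)$ times the unit mass at $t=1$.

## References

[1] A. V. Arutyunov, S. M. Aseev: Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints, SIAM J. Control Optim. 35 (1997) 930–952.

[2] P. Bettiol, A. Bressan, R. B. Vinter: On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples, SIAM J. Control Optim. 48(7) (2010) 4664–4679.

[3] P. Bettiol, G. Facchi: Linear estimates for trajectories of state-constrained differential inclusions and normality conditions in optimal control, J. Math. Anal. Appl. 414(2) (2014) 914–933.

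[4] P. Bettiol, H. Frankowska: Normality of the maximum principle for non convex constrained Bolza problems, J. Differ. Equations 243(2) (2007) 256–269.

[5] P. Bettiol, N. Khalil, R. B. Vinter: Normality of generalized Euler-Lagrange conditions for state constrained optimal control problems, J. Convex Analysis 23(1) (2016) 291–311.

[6] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski: Nonsmooth Analysis and Control Theory, Springer, New York (1998).

[7] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[8] F. A. C. C. Fontes, H. Frankowska: Normality and nondegeneracy for optimal control problems with state constraints, J. Optim. Theory Appl. 166(1) (2015) 115–136.

[9] H. Frankowska, D. Tonon: Inward pointing trajectories, normality of the maximum principle and the non occurrence of the Lavrentieff phenomenon in optimal control under state constraints, J. Convex Analysis 20(4) (2013) 1147–1180.

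[10] A. D. Ioffe: Towards the theory of strong minimum. A view from variational analysis, arXiv:1904.10647 (2019).

[11] N. Khalil, S. O. Lopes: Normality of necessary optimality conditions for calculus of variations problems with state constraints, arXiv:1810.08529 (2018).

[12] F. Rampazzo, R. B. Vinter: A theorem on existence of neighboring trajectories satisfying a state constraint, with applications to optimal control, IMA J. Math. Control Inf. 16 (1999) 335–351.

[13] R. B. Vinter: Optimal Control, Birkhäuser, Boston (2000).

[14] R. B. Vinter, H. Zheng: Necessary conditions for optimal control problems with state constraints, Trans. Amer. Math. Soc. 350 (1998) 1181–1204.
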